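\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}

\begin{document}

\title{The cost of accelerating the inexact inertial Krasnoselskii-Mann algorithm through its error terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The inexact inertial Krasnoselskii-Mann algorithm of Cui, Yang, Tang and Zhu reduces the fixed point residual of a nonexpansive operator at the rate $O(k^{-1/2})$ when its errors are summable. We determine how far this rate can be improved when the errors are corrections chosen by the user. We work in an infinite-dimensional Hilbert space and allow every deterministic rule that uses a bounded number of operator evaluations per iteration, relaxation parameters in $[0,1]$, and inertial parameters bounded in modulus by a constant less than one. No such rule with summable errors guarantees a rate better than $o(k^{-1/2})$. A guarantee of order $k^{-\gamma}$, valid at every iteration, requires in the worst case a cumulative error of order $\sqrt{\log\log N}$ in the first $N$ iterations if $1/2<\gamma<1$, and of order $\sqrt{\log N/\log\log N}$ if $\gamma=1$. Both orders are attained, for all nonexpansive operators, by restarting the dual Halpern method. The bound on the inertia cannot be dropped: with inertial parameter one and vanishing relaxation, summable errors suffice for the rate $O(1/k)$. As applications, we obtain the same bounds for inexact inertial proximal point and forward-backward algorithms for monotone inclusions.

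\medskip
\noindent\textbf{Key words}: Nonexpansive operator; inexact inertial Krasnoselskii-Mann iteration; summable errors; lower bound; dual Halpern method.

\medskip
\noindent\textbf{AMS Subject Classification}: 47H09; 47H05; 47J26; 90C60.

\section{Introduction}

In all that follows, $H$ stands for a real Hilbert space and $T:H\to H$ for a nonexpansive operator whose set of fixed points $\Fix(T)$ is nonempty. The distance from the starting point $z^0$ to $\Fix(T)$ is denoted by $R$.

The proximal point algorithm and many operator splitting algorithms are instances of the Krasnoselskii-Mann (KM) iteration
\begin{equation}\label{KM}
z^{k+1}=z^k+\lambda_k(Tz^k-z^k).
\end{equation}
If $\lambda_k$ stays away from $0$ and $1$, the residual $\|Tz^k-z^k\|$ is $O(k^{-1/2})$ \cite{CSV}, and even $o(k^{-1/2})$ \cite{DY}. The exponent is sharp \cite{DY,GY}.

Inertial versions of \eqref{KM} were studied in \cite{Mainge,BCH}, and inexact versions in \cite{Combettes,LFP}. Cui, Yang, Tang and Zhu \cite{CYTZ} combined the two in the algorithm
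\begin{equation}\label{alg}
\left\{
\begin{aligned}
\mu^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
z^{k+1}&=\mu^k+\lambda_k(T\mu^k+e^k-\mu^k).
\end{aligned}
\right.
\end{equation}
We take $z^{-1}=z^0$, and write the best residual and the cumulative error as
\begin{equation}\label{rE}
r_k=\min_{0\le i\le k}\|T\mu^i-\mu^i\|,\qquad
E_N=\sum_{k=0}^{N-1}\lambda_k\|e^k\|\quad(N\le\infty).
\end{equation}
It is shown in \cite{CYTZ} that $r_k=O(k^{-1/2})$ if $0\le\alpha_k\le\alpha<1$, $E_\infty<\infty$, the iterates are bounded, and the parameters satisfy further conditions. Cortild and Peypouquet \cite{CP} removed the boundedness assumption under a compatibility condition on the parameters, and noted that the best residual is $o(k^{-1/2})$.

Faster methods are known. The Halpern iteration \cite{Lieder}, the fast KM algorithm \cite{BN}, the dual Halpern method \cite{YKSR} and a scheme with two different extrapolations \cite{YJCCX} all have residual $O(1/k)$, the last two at a horizon fixed in advance. Park and Ryu \cite{PR} proved that no deterministic method has a better worst-case order. Each of these methods can be written as \eqref{alg} for suitable $e^k$, just as \cite[Remark 3.1]{CYTZ} absorbs the inertial term into the error. For the Halpern iteration this gives $E_N\sim R\log N$. For the fast KM algorithm, the weighted square summability of the steps and residuals \cite{BN} gives $E_N=O(\sqrt{\log N})$.

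On the other hand, summable errors are often introduced on purpose, because they preserve convergence. This is the principle of superiorization \cite{CDH} and of safeguarded Anderson acceleration \cite{ZOB}. Martin and Belgioioso \cite{MB} propose to learn summable perturbations in order to accelerate \eqref{KM}. The lower bounds cited above do not tell us what this freedom is worth: those of \cite{DY,GY} assume $e^k=0$, while those of \cite{PR,JSY} do not restrict $e^k$ and give only the order $1/k$.

The aim of this paper is to find the rates that \eqref{alg} can reach with the most favourable errors, and the size of the errors that they require. For $N\ge3$, put
\begin{equation}\label{Phi}
\Phi_\gamma(N)=\sqrt{\frac{\log\log N}{\log(1/\gamma)}}\quad\Big(\frac12<\gamma<1\Big),\qquad
\Phi_1(N)=\sqrt{\frac{\log N}{\log\log N}}.
\end{equation}
Let $H$ be infinite-dimensional. Consider all deterministic rules that choose $|\alpha_k|\le\alpha<1$, $\lambda_k\in[0,1]$ and $e^k\in H$ adaptively, from a bounded number of evaluations of $T$ per iteration. We prove the following.
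\begin{enumerate}
\item If a rule always has $E_\infty<\infty$, it cannot guarantee $r_k=O(\varphi_k/\sqrt k)$ for any prescribed sequence $\varphi_k\to0$. So the rate $o(k^{-1/2})$ is optimal even when the errors are designed to help.
\item If $R$ is known, a budget $E_\infty\le DR$ with $D\ge1$ improves the asymptotic worst-case constant in front of $R/\sqrt k$ by a factor of order $D$, and no more.
\item Let $1/2<\gamma\le1$ and $M\ge144$. Among the rules that guarantee $r_k\le MRk^{-\gamma}$ for all $k\ge1$, the least worst-case value of $E_N/R$ lies between $(1-\alpha)\Phi_\gamma(N)/64$ and $31\Phi_\gamma(N)$ for all large $N$.
\end{enumerate}
The lower bounds use affine isometries and concern the best iterate. The upper bounds hold for all nonexpansive operators and for the last iterate. We also show that the first statement fails if $\alpha=1$ is allowed.

Several ingredients come from earlier work. The signed cyclic shift is the hard instance of \cite{PR}, and the concentration of its solution on the lowest frequency is observed in \cite{JSY}. Resisting oracles go back to Nemirovski and Yudin; see \cite{Nem}. Orthogonal sums of slow blocks are used in \cite{DY}. What we add is a count showing that each block needs its own share of the errors, so that their sizes add in $\ell^1$ while the distances to the solution add in $\ell^2$. The upper bounds use the dual Halpern method of Yoon, Kim, Suh and Ryu \cite{YKSR} and a variant of its Lyapunov function. The new point is that the total correction in one run of this method is at most a constant times the square root of the decrease in the squared distance to a fixed point, whatever the length of the run.

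Section 2 collects the preliminaries. Section 3 contains the lower bounds and the rules that match them. Section 4 treats monotone inclusions, and Section 5 concludes.

\section{Preliminaries}

The standard facts in this section can be found in \cite{BC}.

\begin{definition}
An operator $F:H\to H$ is nonexpansive if $\|Fx-Fy\|\le\|x-y\|$ for all $x,y\in H$. It is firmly nonexpansive if, with $G=I-F$,
\begin{equation}\label{firm}
\|Fx-Fy\|^2+\|Gx-Gy\|^2\le\|x-y\|^2\qquad\forall x,y\in H.
\end{equation}
\end{definition}

If $T$ is nonexpansive, then $F=(I+T)/2$ is firmly nonexpansive and $\Fix(F)=\Fix(T)$. In that case \eqref{firm} gives
\begin{equation}\label{plain}
\|G(Fx)\|\le\|Gx\|,\qquad \|Fx-p\|^2+\|Gx\|^2\le\|x-p\|^2\qquad\forall x\in H,\ p\in\Fix(T).
\end{equation}

For a maximally monotone operator $A$ and $t>0$, the resolvent $J_{tA}=(I+tA)^{-1}$ is defined on all of $H$ and is firmly nonexpansive. This applies to $A=I-F$ whenever $F$ is nonexpansive. For $t=0$ we set $J_{tA}=I$. For fixed $\rho>0$, the map $A\mapsto2J_{\rho A}-I$ is a bijection from the maximally monotone operators onto the nonexpansive operators, and $\Fix(2J_{\rho A}-I)=\zer A$.

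The first lemma combines Opial's lemma with the demiclosedness principle.

\begin{lemma}[\cite{BC}]\label{opial}
Suppose that $\|Tz^k-z^k\|\to0$ and that $\|z^k-p\|$ converges for every $p\in\Fix(T)$. Then $\{z^k\}$ converges weakly to a point of $\Fix(T)$.
\end{lemma}

The second lemma says that a slow rotation cannot be damped quickly unless the errors are comparable to its amplitude. No stability condition on the parameters is needed. The weights $t_k$ in the proof are of the type used by Attouch and Cabot \cite{AC}.

\begin{lemma}\label{scalar}
Let $0\le\alpha<1$ and $a=(1-\alpha)^{-1}$. Let $\zeta\in\mathbb C$ with $|\zeta|=1$, put $s=|\zeta-1|$, and let $K\ge1$ be an integer with $16a^2s\sqrt K\le1$. Consider complex sequences with $\xi_{-1}=\xi_0$ and
\[
\eta_k=\xi_k+\alpha_k(\xi_k-\xi_{k-1}),\qquad \xi_{k+1}=\eta_k+\lambda_k(\zeta-1)\eta_k+b_k,
\]
where $\alpha_k\in[-\alpha,\alpha]$ and $\lambda_k\in[0,1]$. If $S:=\sum_{k<K}|b_k|\le|\xi_0|/(8a)$, then $|\eta_k|\ge|\xi_0|/2$ for $0\le k\le K$.
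\end{lemma}

\begin{proof}
We may assume $|\xi_0|=1$. The differences $v_k=\xi_k-\xi_{k-1}$ satisfy $v_0=0$ and
\begin{equation}\label{vel}
v_{k+1}=\alpha_kv_k+\lambda_k(\zeta-1)\eta_k+b_k.
\end{equation}
Define $t_{K+1}=0$ and $t_k=\alpha_k(1+t_{k+1})$ for $k=K,\dots,0$. Backward induction gives $|t_k|\le a-1$. Put $\omega_k=\xi_k+t_kv_k$ and $h_k=(1+t_{k+1})\lambda_k$. Then $|h_k|\le a$ and $|\omega_k-\eta_k|=|\alpha_kt_{k+1}v_k|\le a|v_k|$. For $k<K$ we have $\omega_{k+1}=\xi_k+(1+t_{k+1})v_{k+1}$, so \eqref{vel} yields
\[
\omega_{k+1}=\big(1+h_k(\zeta-1)\big)\omega_k+h_k(\zeta-1)(\eta_k-\omega_k)+(1+t_{k+1})b_k.
\]
For real $h$ we have $|1+h(\zeta-1)|^2=1+h(h-1)s^2$. Hence $|1+h_k(\zeta-1)|$ differs from $1$ by at most $2a^2s^2$, and
\begin{equation}\label{omega}
\big||\omega_{k+1}|-|\omega_k|\big|\le2a^2s^2|\omega_k|+a^2s|v_k|+a|b_k|.
\end{equation}

We show by induction that $|\omega_k|$ and $|\eta_k|$ lie in $[1/2,3/2]$ for $k\le K$. Both equal $1$ for $k=0$. If the claim holds for all indices below $k$, then \eqref{vel} gives $|v_{i+1}|\le\alpha|v_i|+2s+|b_i|$ for $i<k$. Consequently
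\[
|v_k|\le2as+S,\qquad\sum_{i\le k}|v_i|\le a(2sK+S).
\]
Summing \eqref{omega}, and using $s^2K\le1/(256a^4)$ and $a^2s\le1/16$, we obtain
\begin{align*}
\big||\omega_k|-1\big|+|\eta_k-\omega_k|
&\le4a^2s^2K+a^3s(2sK+S)+aS+a(2as+S)\\
&\le6a^3s^2K+2a^2s+(a^3s+2a)S
\le\frac6{256}+\frac18+\frac{33}{128}<\frac12.
\end{align*}
This closes the induction.
\end{proof}

\section{The inexact inertial Krasnoselskii-Mann algorithm with chosen errors}

We first specify what the user of \eqref{alg} may do. We then prove the lower bounds and construct rules that match them.

\begin{definition}\label{rule}
Let $\alpha\ge0$ and let $m\ge1$ be an integer. An \emph{$(\alpha,m)$-rule} is a deterministic procedure that runs \eqref{alg} from a given point $z^{-1}=z^0$. In iteration $k$ it evaluates $T$ at $\mu^k$ and at no more than $m-1$ further points. These points, and the quantities $\alpha_k\in[-\alpha,\alpha]$, $\lambda_k\in[0,1]$ and $e^k\in H$, are arbitrary functions of the values of $T$ obtained before they are chosen.
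\end{definition}

There is no restriction on memory or on the direction of $e^k$. All our lower bounds have $R=1$, so they also apply to rules that know $R$. They follow from one construction.

\begin{lemma}\label{hard}
Let $H$ be infinite-dimensional, $0\le\alpha<1$, $a=(1-\alpha)^{-1}$ and $\kappa=(1-\alpha)^2/51$. Let $\{\sigma_j\}$ be a finite or infinite sequence of positive numbers, and let $n_j,K_j$ be positive integers, such that
\begin{equation}\label{blocks}
\sum_j\sigma_j^2=1,\qquad n_j\le K_j\le\kappa^2n_j^2,\qquad n_{j+1}\ge4mK_j.
\end{equation}
For every $(\alpha,m)$-rule there is an affine isometry $T$ with $R=1$ that has the following property. Call the index $j$ \emph{cleared} if $r_{K_j}<\sigma_j/n_j$. Then, for every $N$,
\begin{equation}\label{count}
\sum_{j\ \mathrm{cleared},\ K_j\le N}\sigma_j\le32aE_N.
\end{equation}
\end{lemma}

\begin{proof}
After a translation, $z^0=0$. Fix mutually orthogonal infinite-dimensional closed subspaces $H_j$ of $H$.

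\emph{Step 1: the operator.} Suppose that orthonormal vectors $u_{j,1},\dots,u_{j,n_j}\in H_j$ are given, and let $H_0$ be the closed span of all of them. Let $U$ be the linear isometry that is the identity on $H_0^\perp$ and satisfies
\[
Uu_{j,i}=u_{j,i+1}\quad(i<n_j),\qquad Uu_{j,n_j}=-u_{j,1}.
\]
Define
\[
p=\sum_j\frac{\sigma_j}{\sqrt{n_j}}\sum_{i=1}^{n_j}u_{j,i},\qquad
Tx=p+U(x-p)=Ux+\sum_j\frac{2\sigma_j}{\sqrt{n_j}}\,u_{j,1}.
\]
Since $U^{n_j}=-I$ on the $j$th block, $U$ fixes no nonzero vector of $H_0$. Thus $\Fix(T)=p+H_0^\perp$ and $R=\|p\|=1$.

\emph{Step 2: the choice of the vectors.} We choose the $u_{j,i}$ while the rule is running. Let $\hat x_1,\hat x_2,\dots$ be the successive points at which it evaluates $T$. Just before the $t$th answer, for each $j$ with $n_j\ge t$, choose a unit vector $u_{j,t}\in H_j$ orthogonal to $u_{j,1},\dots,u_{j,t-1}$, to $\hat x_1,\dots,\hat x_t$, and to all errors chosen so far. Then $\hat x_t$ is orthogonal to every $u_{j,i}$ with $i\ge t$, including those chosen later. Therefore
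\[
U\hat x_t=\hat x_t+\sum_j\ \sum_{i\le\min\{t-1,n_j\}}\langle\hat x_t,u_{j,i}\rangle(Uu_{j,i}-u_{j,i}).
\]
It follows that $T\hat x_t$ depends only on vectors already chosen, and we return this value. The operator obtained in the end agrees with all the answers, so the run just described is the run of the rule on this operator. As $e^k$ is chosen after at most $m(k+1)$ evaluations,
\begin{equation}\label{chain}
\langle e^k,u_{j,i}\rangle=0\qquad\text{for }i>m(k+1).
\end{equation}

\emph{Step 3: one block.} Let $\zeta_j=\exp(\pi\sqrt{-1}/n_j)$ and $s_j=|\zeta_j-1|\le\pi/n_j$. Define a real-linear map $f_j:H\to\mathbb C$ by
\[
f_j(x)=\frac1{\sqrt{n_j}}\sum_{i=1}^{n_j}\zeta_j^{\,i-1}\langle x,u_{j,i}\rangle.
\]
Because $\zeta_j^{n_j}=-1$, we have $f_j(Ux)=\zeta_jf_j(x)$ and $|f_j(p)|=2\sigma_j/(n_js_j)\ge\sigma_j/2$. The Cauchy--Schwarz inequality and \eqref{chain} give
\begin{equation}\label{weight}
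|f_j(x)|\le\|x\|,\qquad|f_j(e^k)|\le\theta_{j,k}\|e^k\|,\quad\text{where }\theta_{j,k}=\min\Big\{1,\sqrt{m(k+1)/n_j}\Big\}.
\end{equation}
The sequences $\xi_k=f_j(z^k-p)$, $\eta_k=f_j(\mu^k-p)$ and $b_k=\lambda_kf_j(e^k)$ satisfy the recursion of Lemma \ref{scalar} with $\zeta=\zeta_j$. Moreover $16a^2s_j\sqrt{K_j}\le16\pi/51<1$. If $\sum_{k<K_j}|b_k|\le\sigma_j/(16a)$, that lemma gives, for all $k\le K_j$,
\[
\|T\mu^k-\mu^k\|\ge|f_j(T\mu^k-\mu^k)|=s_j|\eta_k|\ge\frac{s_j|f_j(p)|}2=\frac{\sigma_j}{n_j}.
\]
Hence every cleared index satisfies
\begin{equation}\label{one}
\sigma_j\le16a\sum_{k<K_j}\theta_{j,k}\lambda_k\|e^k\|.
\end{equation}

\emph{Step 4: all blocks.} Fix $k$, and let $j_0$ be the least index with $K_{j_0}>k$, if there is one. By \eqref{blocks}, $n_{j_0+d}\ge4^dmK_{j_0}\ge4^dm(k+1)$ for $d\ge1$. Thus $\theta_{j_0+d,k}\le2^{-d}$ for $d\ge0$, and $\sum_{j:K_j>k}\theta_{j,k}\le2$. Summing \eqref{one} over the cleared indices with $K_j\le N$ gives \eqref{count}.
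\end{proof}

\begin{theorem}\label{lower}
Let $H$ be infinite-dimensional, $0\le\alpha<1$ and $m\ge1$. Fix an $(\alpha,m)$-rule. Then the following hold.

\noindent\emph{(i)} For every positive sequence $\varphi_k\to0$, there is an affine isometry $T$ with $R=1$ such that
\[
E_\infty=\infty\qquad\text{or}\qquad\limsup_{k\to\infty}\frac{\sqrt k\,r_k}{\varphi_k}=\infty.
\]

\noindent\emph{(ii)} For every $D\ge1$ and $k_0\ge1$, there is an affine isometry $T$ with $R=1$ such that
\[
E_\infty>D\qquad\text{or}\qquad r_k\ge\frac{(1-\alpha)^3}{2400\,D\sqrt k}\quad\text{for some }k\ge k_0.
\]

\noindent\emph{(iii)} Let $1/2<\gamma\le1$ and $M\ge1$. For every $N\ge N_0(\gamma,M,\alpha,m)$, there is an affine isometry $T$ with $R=1$ such that
\[
E_N\ge\frac{1-\alpha}{64}\,\Phi_\gamma(N)\qquad\text{or}\qquad r_k>Mk^{-\gamma}\quad\text{for some }1\le k\le N.
\]
\end{theorem}

\begin{proof}
In each case $T$ is given by Lemma \ref{hard}. For (i) and (ii) we take $n_1\ge2/\kappa^2$, $K_j=\lfloor\kappa^2n_j^2\rfloor$ and $n_{j+1}\ge4mK_j$. Then $K_j\ge\kappa^2n_j^2/2\ge n_j$, and an index that is not cleared satisfies
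\begin{equation}\label{notcleared}
\sqrt{K_j}\,r_{K_j}\ge\kappa\sigma_j/\sqrt2.
\end{equation}

(i) Let $\sigma_j=\sqrt6/(\pi j)$ for $j\ge1$, and let $n_j$ grow so fast that $\varphi_{K_j}\le j^{-2}$. Suppose $E_\infty<\infty$. Since $\sum_j\sigma_j=\infty$, \eqref{count} shows that infinitely many indices are not cleared. Along these indices, \eqref{notcleared} gives $\sqrt{K_j}\,r_{K_j}/\varphi_{K_j}\ge\sqrt3\,\kappa j/\pi\to\infty$.

(ii) Use $\nu=\lfloor(32aD)^2\rfloor+1$ blocks, with $\sigma_j=\nu^{-1/2}$ and $n_1\ge k_0$. Then $\sum_j\sigma_j=\sqrt\nu>32aD$. If $E_\infty\le D$, some index is not cleared. Since $\sqrt\nu\le33aD$ and $51\cdot33\sqrt2<2400$, the claim follows from \eqref{notcleared}.

(iii) Use $\nu=\lfloor\Phi_\gamma(N)^2/2\rfloor$ blocks, with $\sigma_j=\nu^{-1/2}$. For large $N$ we have $\nu\ge1$ and $\sqrt\nu\ge\Phi_\gamma(N)/2$. Put $Q=M\sqrt\nu$ and
\[
n_1=\Big\lceil\big(2Q^{1/\gamma}\kappa^{-2}\big)^{\gamma/(2\gamma-1)}\Big\rceil,\qquad
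K_j=\big\lfloor(Qn_j)^{1/\gamma}\big\rfloor+1,\qquad n_{j+1}=4mK_j.
\]
Since $n_j\ge n_1$, we have $n_j\le K_j\le2(Qn_j)^{1/\gamma}\le\kappa^2n_j^2$. So \eqref{blocks} holds.

We claim that $K_\nu\le N$ for large $N$. With a constant $C=C(\gamma,M,\alpha,m)$,
\[
\log n_1\le C\log(2\nu),\qquad
\log n_{j+1}\le\frac{\log n_j+\log Q}\gamma+\log(8m)\le\frac{\log n_j}\gamma+C\log(2\nu).
\]
If $\gamma<1$, then $\gamma^{-\nu}\le\sqrt{\log N}$ and $\nu=O(\log\log N)$, so that
\[
\log K_\nu\le\log n_{\nu+1}\le C(\nu+1)\gamma^{-\nu}\log(2\nu)=o(\log N).
\]
If $\gamma=1$, then
\[
\log K_\nu\le C\log(2\nu)+\nu\log\big(8mM\sqrt\nu\big)=\big(\tfrac14+o(1)\big)\log N.
\]
This proves the claim, with a threshold that does not depend on the rule.

Suppose now that $r_k\le Mk^{-\gamma}$ for $1\le k\le N$. Then $r_{K_j}\le MK_j^{-\gamma}<M/(Qn_j)=\sigma_j/n_j$, so all $\nu$ indices are cleared. By \eqref{count}, $E_N\ge\sqrt\nu/(32a)\ge\Phi_\gamma(N)/(64a)$.
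\end{proof}

\begin{remark}
(1) Suppose that the errors, and the displacements of the further points from $z^0$, lie in the span of the residuals already computed. Then \eqref{chain} holds by induction for any fixed choice of the $u_{j,i}$. One operator then works against all such rules, even if their scalar coefficients are chosen with full knowledge of $T$.

(2) Step 2 needs only $\dim H_j\ge3n_j$. Therefore part (iii) already holds when $\dim H\ge4N$.
\end{remark}

We turn to upper bounds. Let $F$ be nonexpansive and $G=I-F$. A \emph{corrected stage} of length $L\ge1$ from $x\in H$ starts with $y_0=w_0=x$ and computes, with $\ell_i=L-i$,
\begin{equation}\label{stage}
c_i=\frac{Fy_i-w_i}{\ell_i+1},\qquad y_{i+1}=Fy_i-c_i,\qquad w_{i+1}=w_i+c_i\qquad(0\le i<L).
\end{equation}
Its output is $x^+=y_L$, and its \emph{size} is
\[
\Delta=\Big(\sum_{i=0}^{L-1}\ell_i\|c_i\|^2\Big)^{1/2}.
\]
By \eqref{dual} below, $\{y_i\}$ is the sequence of the dual Halpern method of \cite{YKSR}, for which $\|Gx^+\|\le2\|x-p\|/(L+1)$ is known for $p\in\Fix(F)$; see \cite{Lee} for normed spaces. The next lemma controls the corrections. Its main assertion is (iii).

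\begin{lemma}\label{dualH}
A corrected stage satisfies $y_L=w_L$, and the following hold.

\noindent\emph{(i)} $\|Gy_i\|\le\|Gx\|$ for $0\le i\le L$.

\noindent\emph{(ii)} For $p\in\Fix(F)$, the quantity $\|y_i-p\|^2+\|w_i-p\|^2$ is nonincreasing in $i$, and
\[
\|x^+-p\|^2+\Delta^2\le\|x-p\|^2.
\]

\noindent\emph{(iii)} $\|Gx^+\|\le12\Delta/L$, and $\|c_i\|\le15\Delta/L$ for $0\le i<L$. In particular, $\sum_i\|c_i\|\le15\Delta$.
\end{lemma}

\begin{proof}
Put $c_{-1}=0$. From \eqref{stage} we obtain
\begin{equation}\label{dual}
y_i-w_i=\ell_ic_{i-1}\quad(0\le i\le L),\qquad(\ell_i+1)c_i=\ell_ic_{i-1}-Gy_i\quad(0\le i<L).
\end{equation}
In particular, $y_L=w_L$.

(i) Let $d_i=Gy_i+c_{i-1}$. By \eqref{stage} and \eqref{dual}, for $i<L$,
\begin{equation}\label{d}
c_i-c_{i-1}=-\frac{d_i}{\ell_i+1},\qquad y_{i+1}-y_i=-\frac{\ell_i\,d_i}{\ell_i+1},\qquad d_{i+1}=Fy_i-Fy_{i+1}.
\end{equation}
Since $F$ is nonexpansive, $\|d_i\|/(\ell_i+1)$ is nonincreasing. Therefore
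\begin{equation}\label{dc}
\|d_i\|\le\frac{L+1-i}{L+1}\|Gx\|,\qquad\|c_i-c_{i-1}\|\le\frac{\|Gx\|}{L+1}.
\end{equation}
Hence $\|c_{i-1}\|\le i\|Gx\|/(L+1)$, and $\|Gy_i\|\le\|d_i\|+\|c_{i-1}\|\le\|Gx\|$.

(ii) Take any reference point $y\in H$, let $q=Gy$, and put
\[
Y_i=y_i-y,\qquad W_i=w_i-y-\ell_iq,\qquad V_i=Fy_i-Fy,\qquad P_i=c_i+q.
\]
Then $\|V_i\|\le\|Y_i\|$, and \eqref{stage} becomes
\begin{equation}\label{mix}
V_i-W_i=(\ell_i+1)P_i,\qquad Y_{i+1}=V_i-P_i,\qquad W_{i+1}=W_i+P_i.
\end{equation}
Expanding the squares gives two identities:
\begin{align}
\|Y_{i+1}\|^2+\|W_{i+1}\|^2&=\|V_i\|^2+\|W_i\|^2-2\ell_i\|P_i\|^2,\label{sum}\\
\|Y_{i+1}\|^2-\|W_{i+1}\|^2&=\frac{\ell_i-1}{\ell_i+1}\big(\|V_i\|^2-\|W_i\|^2\big).\label{diff}
\end{align}
For $y=p$ we have $q=0$, and (ii) follows from \eqref{sum} and $y_L=w_L$.

(iii) We first apply \eqref{sum} with the reference point $\bar y=J_{(L/2)G}\,x$. Write $\bar q=G\bar y$ and $\tau=L\|\bar q\|$. For this reference point, $Y_0=(L/2)\bar q=-W_0$, so $\|Y_0\|^2+\|W_0\|^2=\tau^2/2$. Therefore
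\begin{equation}\label{half}
\|w_i-\bar y-\ell_i\bar q\|\le\frac\tau{\sqrt2}\quad(0\le i\le L),\qquad\sum_{i<L}\ell_i\|c_i+\bar q\|^2\le\frac{\tau^2}4.
\end{equation}
On the other hand, $\sum_{i<L}\ell_i\|\bar q\|^2\ge\tau^2/2$. The triangle inequality for the weighted norm now yields
\[
\Delta\ge\Big(\frac1{\sqrt2}-\frac12\Big)\tau.
\]
For $0\le i\le L$, let $\hat y_i=J_{\ell_iG}\,w_i$; thus $\hat y_L=x^+$. Since $\bar y=J_{\ell_iG}(\bar y+\ell_i\bar q)$, \eqref{half} gives $\|\hat y_i-\bar y\|\le\tau/\sqrt2$. Consequently,
\begin{equation}\label{near}
\|x-\hat y_i\|\le\Big(\frac12+\frac1{\sqrt2}\Big)\tau\le(1+\sqrt2)^2\Delta\le6\Delta.
\end{equation}

We next use \eqref{diff}. For an arbitrary reference point $y$, put
\[
h_i=\frac{\|V_i\|^2-\|W_i\|^2}{\ell_i(\ell_i+1)}\quad(0\le i<L),\qquad\delta=\frac{\|x-y\|}L.
\]
This is a variant of the Lyapunov function of \cite{YKSR}, in which $x^+$ is replaced by $y$. By \eqref{diff} and $\|V_{i+1}\|\le\|Y_{i+1}\|$, the sequence $h_i$ is nonincreasing. Hence
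\begin{equation}\label{h}
h_i\le h_0\le\frac{\|x-y\|^2-\|x-y-Lq\|^2}{L(L+1)}\le\frac L{L+1}\big(2\delta\|q\|-\|q\|^2\big).
\end{equation}

For $i<L$, choose $y=\hat y_i$. Then $W_i=0$ and $V_i=(\ell_i+1)P_i$, so $h_i\ge\|P_i\|^2$. By \eqref{h},
\[
\|P_i\|^2+(\|q\|-\delta)^2\le\delta^2.
\]
With \eqref{near}, this gives $\|c_i\|\le\|P_i\|+\|q\|\le(1+\sqrt2)\delta\le15\Delta/L$.

Finally, choose $y=x^+$. Then $Y_L=W_L=0$, so \eqref{mix} gives $V_{L-1}=-W_{L-1}$ and $h_{L-1}=0$. By \eqref{h} and \eqref{near}, $\|Gx^+\|=\|q\|\le2\delta\le12\Delta/L$.
\end{proof}

From now on $F=(I+T)/2$, so that $\|Tz-z\|=2\|Gz\|$. A step of \eqref{stage} is then a step of \eqref{alg} with $\alpha_k=0$, $\lambda_k=1/2$ and $e^k=-2c_i$. It uses one evaluation of $T$, and $\lambda_k\|e^k\|=\|c_i\|$.

We run stages one after another from $x_0=z^0$. Stage $j$ starts at $x_{j-1}$, has length $L_j$, and ends at $x_j=z^{k_j}$, where $k_j=L_1+\dots+L_j$. If it is a corrected stage, its size is denoted by $\Delta_j$.

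\begin{theorem}\label{upper}
Let $H$ be any real Hilbert space, let $T$ be nonexpansive with $\Fix(T)\ne\varnothing$, and let $1/2<\gamma\le1$. Run corrected stages with
\begin{equation}\label{lengths}
L_1=1,\qquad L_{j+1}=\Big\lceil2\big(L_jR_j/\Delta_j\big)^{1/\gamma}\Big\rceil,\qquad R_j=\big(\Delta_1^2+\dots+\Delta_j^2\big)^{1/2}.
\end{equation}
If some $\Delta_j$ is zero, then $x_j\in\Fix(T)$, and we set $e^k=0$ from then on. This rule uses neither $R$ nor a horizon, and the following hold.

\noindent\emph{(i)} $\|Tz^k-z^k\|\le144Rk^{-\gamma}$ for every $k\ge1$.

\noindent\emph{(ii)} $E_N\le31R\,\Phi_\gamma(N)$ for every $N\ge N_1$, where $N_1$ depends only on $\gamma$.

\noindent\emph{(iii)} $\{z^k\}$ converges weakly to a fixed point of $T$.
\end{theorem}

\begin{proof}
Lemma \ref{dualH}(ii), applied with the fixed point nearest to $z^0$, gives $R_j\le R$ for all $j$. Also $R_j\ge\Delta_j$, so $L_{j+1}\ge2L_j^{1/\gamma}\ge2L_j$.

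(i) Let $j\ge1$ and $k_j\le k\le k_{j+1}$. Then $k\le2L_{j+1}\le6(L_jR_j/\Delta_j)^{1/\gamma}$. By Lemma \ref{dualH}(i) and (iii),
\[
\|Tz^k-z^k\|\le2\|Gx_j\|\le\frac{24\Delta_j}{L_j}\le24R_j\Big(\frac6k\Big)^\gamma\le144Rk^{-\gamma}.
\]
Since $k_1=1$, this covers every $k\ge1$ until a fixed point is reached, after which the residual is zero.

(ii) Let $N\ge3$, and let $\nu$ be the number of stages that start before iteration $N$. By Lemma \ref{dualH}(iii),
\[
E_N\le15\sum_{j\le\nu}\Delta_j\le15R\sqrt\nu.
\]
We may assume $\nu\ge3$, and then $L_{\nu-1}\le N$.

If $\gamma<1$, then $\log_2L_j\ge\gamma^{-(j-2)}$ for $j\ge2$. Hence $\nu\le3+\log(\log_2N)/\log(1/\gamma)$, and $E_N\le(15+o(1))R\,\Phi_\gamma(N)$.

If $\gamma=1$, then \eqref{lengths} gives
\[
\prod_{j\le\nu-2}\frac{R_j}{\Delta_j}\le L_{\nu-1}\le N,
\]
and every factor is at least $1$. Put $\chi=(\log N)^{1/4}$. At most $\log N/\log\chi=4\Phi_1(N)^2$ of the factors are greater than or equal to $\chi$. By the Cauchy--Schwarz inequality, these stages and the last two contribute at most $R(2+4\Phi_1(N)^2)^{1/2}$ to $\sum_{j\le\nu}\Delta_j$. Each remaining stage satisfies
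\[
\Delta_j\le\chi\,\frac{\Delta_j^2}{R_j}\le2\chi(R_j-R_{j-1}),\qquad\text{with }R_0=0.
\]
So the remaining stages contribute at most $2\chi R$. As $\chi=o(\Phi_1(N))$, we obtain $E_N\le(30+o(1))R\,\Phi_1(N)$. In both cases the term $o(1)$ depends only on $N$ and $\gamma$.

(iii) We may assume that there are infinitely many stages. Let $w^k$ be the auxiliary point of \eqref{stage} at iteration $k$. It equals $z^k$ at both ends of each stage. By Lemma \ref{dualH}(ii), $\|z^k-p\|^2+\|w^k-p\|^2$ converges for every $p\in\Fix(T)$. During stage $j$, \eqref{dual} and Lemma \ref{dualH}(iii) give $\|z^k-w^k\|\le15\Delta_j$, which tends to zero. Hence $\|z^k-p\|$ converges, and Lemma \ref{opial} applies.
\end{proof}

\begin{remark}
Theorem \ref{lower}(iii) and Theorem \ref{upper} match up to a factor that depends only on $\alpha$. The unbounded cost comes from asking for a guarantee at all iterations. If only one known horizon $N$ matters, a single corrected stage gives $\|Tz^N-z^N\|\le24R/N$ with $E_N\le15R$.
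\end{remark}

The next theorem matches Theorem \ref{lower}(ii). A \emph{plain stage} of length $L$ consists of $L$ steps $z^{k+1}=Fz^k$ without errors.

\begin{theorem}\label{budget}
Let $T$ be nonexpansive with $\Fix(T)\ne\varnothing$, and let $D>0$ and $\bar R>0$ be given with $\bar R\ge R$. Take $L_j=2^{j-1}$, and let the first stage be plain. Let stage $j+1$ be corrected if $L_j\|Gx_j\|^2>(180\bar R/D)^2$, and plain otherwise. Then the following hold.

\noindent\emph{(i)} Only finitely many $e^k$ are nonzero, and $E_\infty\le DR$.

\noindent\emph{(ii)} For every $k\ge1$,
\[
\|Tz^k-z^k\|\le\max\Big\{\frac{96R}k,\ \frac{1020\bar R}{D\sqrt k}\Big\}.
\]
\end{theorem}

\begin{proof}
(i) Let $p$ be the fixed point nearest to $z^0$, and put $\Gamma_j=\|x_{j-1}-p\|^2-\|x_j-p\|^2$. For a plain stage, \eqref{plain} gives $\Gamma_j\ge L_j\|Gx_j\|^2$. For a corrected stage, Lemma \ref{dualH} gives $\Gamma_j\ge\Delta_j^2\ge L_j\|Gx_j\|^2/144$. So stage $j+1$ can be corrected only if $\Gamma_j>(15\bar R/D)^2$. Since $\sum_j\Gamma_j\le R^2$, there are at most $(D/15)^2$ corrected stages. The sum of their sizes is at most $DR/15$ by the Cauchy--Schwarz inequality, and hence $E_\infty\le DR$.

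(ii) In neither kind of stage does the residual exceed its value at the start of the stage. For $k\le3$ it is therefore at most $2R$. Let $j\ge1$. According as stage $j+1$ is corrected or plain,
\[
\|Gx_{j+1}\|\le\frac{12R}{L_{j+1}}\qquad\text{or}\qquad\|Gx_{j+1}\|\le\|Gx_j\|\le\frac{180\bar R}{D\sqrt{L_j}}.
\]
For $k_{j+1}\le k\le k_{j+2}$ we have $k<4L_{j+1}=8L_j$ and $\|Tz^k-z^k\|\le2\|Gx_{j+1}\|$. The claim follows because $360\sqrt8<1020$.
\end{proof}

The assumption $\alpha<1$ of \cite{CYTZ} is essential in Theorem \ref{lower}. With full inertia, the errors need only account for the changes in the velocity of the iterates.

\begin{theorem}\label{full}
There is a rule with $\alpha_k=1$, $\lambda_k=1/(k+1)$ and one evaluation per iteration such that, for every nonexpansive $T$ with $\Fix(T)\ne\varnothing$,
\[
E_\infty\le276R,\qquad\|T\mu^k-\mu^k\|\le\frac{96R}k\quad(k\ge1).
\]
\end{theorem}

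\begin{proof}
Let $y^{k+1}=Fy^k-c^k$ be the sequence produced from $y^0=z^0$ by corrected stages of lengths $L_j=2^{j-1}$. Lemma \ref{dualH} gives $\|Gx_j\|\le12R/L_j$ for $j\ge1$. Since $k<4L_j$ when $k_j\le k\le k_{j+1}$, it follows that $\|Ty^k-y^k\|\le96R/k$ for $k\ge1$. Also $\|Gy^0\|\le R$.

We estimate the variation of the steps $s^{k+1}=y^{k+1}-y^k=-Gy^k-c^k$, with $s^0=0$. In a stage of length $L$ from $x$, \eqref{firm} and \eqref{d} give
\[
\|d_{i+1}\|^2+\|Gy_{i+1}-Gy_i\|^2\le\|d_i\|^2.
\]
Hence $\sum_{i<L}\|Gy_{i+1}-Gy_i\|\le\sqrt L\,\|Gx\|$. By \eqref{dc}, $\sum_{i<L}\|c_i-c_{i-1}\|+\|c_{L-1}\|\le2\|Gx\|$. Adding over the stages, we obtain
\[
\sum_{k\ge0}\|s^{k+1}-s^k\|\le\|Gy^0\|+\sum_{j\ge1}\big(2+\sqrt{L_j}\big)\|Gx_{j-1}\|\le4R+72R\sum_{j\ge2}L_j^{-1/2}\le178R.
\]

Now define $z^{k+1}=(y^{k+1}+z^k)/2$, so that $\mu^k=2z^k-z^{k-1}=y^k$. Let $v^k=z^k-z^{k-1}$, with $v^{-1}=v^0=0$. Then $z^{k+1}-\mu^k=v^{k+1}-v^k$, and \eqref{alg} holds with
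\[
\lambda_ke^k=v^{k+1}-v^k-\lambda_k(T\mu^k-\mu^k).
\]
This vector can be computed as soon as $T\mu^k$ is known. From $2v^{k+1}-v^k=s^{k+1}$ we get
\[
2\|v^{k+1}-v^k\|\le\|s^{k+1}-s^k\|+\|v^k-v^{k-1}\|,
\]
and therefore $\sum_k\|v^{k+1}-v^k\|\le178R$. Finally,
\[
\sum_{k\ge0}\lambda_k\|T\mu^k-\mu^k\|\le2R+\sum_{k\ge1}\frac{96R}{k(k+1)}=98R.
\]
Adding the two bounds proves the theorem.
\end{proof}

\section{Applications}

We apply these results to the two algorithms for monotone inclusions derived in \cite{CYTZ}. Rules are understood as in Definition \ref{rule}, with at most $m$ evaluations of each available operator per iteration.

The first problem is to find a zero of a maximally monotone operator $A$. For fixed $\rho>0$, the inexact inertial proximal point algorithm reads
\begin{equation}\label{ppa}
\left\{
\begin{aligned}
\mu^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
z^{k+1}&=\mu^k+\lambda_k(J_{\rho A}\mu^k+e^k-\mu^k).
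\end{aligned}
\right.
\end{equation}
Here $R$ is the distance from $z^0$ to $\zer A$, and $r_k$ and $E_N$ are defined by \eqref{rE} with $J_{\rho A}$ in place of $T$.

\begin{theorem}\label{thm-ppa}
For algorithm \eqref{ppa}, the following hold.

\noindent\emph{(i)} Let $H$ be infinite-dimensional. Every rule with $|\alpha_k|\le\alpha<1$ and $\lambda_k\in[0,2]$ satisfies the three conclusions of Theorem \ref{lower}, with a maximally monotone operator $A$ in place of the affine isometry and with $4800$ in place of $2400$.

\noindent\emph{(ii)} For every maximally monotone $A$ with $\zer A\ne\varnothing$, the conclusions of Theorems \ref{upper} and \ref{budget} are attained with $\alpha_k=0$ and $\lambda_k=1$, and with the residual bounds halved.
\end{theorem}

\begin{proof}
Put $T=2J_{\rho A}-I$. Then \eqref{ppa} is \eqref{alg} with relaxation parameter $\lambda_k/2$ and error $2e^k$. This substitution leaves $R$ and $E_N$ unchanged and doubles the residual. Every nonexpansive $T$ arises from some $A$, and evaluating $T$ is equivalent to evaluating $J_{\rho A}$. Part (i) follows from Theorem \ref{lower}, used with $2M$ in place of $M$. Part (ii) follows from Theorems \ref{upper} and \ref{budget}.
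\end{proof}

The second problem is to find a zero of $A+B$, where $B$ is $\beta$-inverse strongly monotone, that is, $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y\in H$. For $\rho\in(0,2\beta)$, the inexact inertial forward-backward algorithm reads
\begin{equation}\label{fb}
\left\{
\begin{aligned}
\mu^k&=z^k+\alpha_k(z^k-z^{k-1}),\\
z^{k+1}&=\mu^k+\lambda_k\Big(J_{\rho A}\big(\mu^k-\rho(B\mu^k+e^{1,k})\big)+e^{2,k}-\mu^k\Big).
\end{aligned}
\right.
\end{equation}
Now $R$ is the distance from $z^0$ to $\zer(A+B)$, the residual is that of $J_{\rho A}(I-\rho B)$, and
\[
E_N=\sum_{k<N}\lambda_k\big(\rho\|e^{1,k}\|+\|e^{2,k}\|\big).
\]

\begin{theorem}
For algorithm \eqref{fb}, the following hold.

\noindent\emph{(i)} Let $H$ be infinite-dimensional. Every rule with $|\alpha_k|\le\alpha<1$ and $0\le\lambda_k\le(4\beta-\rho)/(2\beta)$ satisfies the conclusions of Theorem \ref{thm-ppa}(i), already for $B=0$.

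\noindent\emph{(ii)} Whenever $\zer(A+B)\ne\varnothing$, the conclusions of Theorems \ref{upper} and \ref{budget} are attained with $\alpha_k=0$, $\lambda_k=1/2$ and $e^{1,k}=0$.
\end{theorem}

\begin{proof}
(i) For $B=0$, \eqref{fb} is \eqref{ppa} with $\lambda_k<2$ and
\[
e^k=J_{\rho A}(\mu^k-\rho e^{1,k})-J_{\rho A}\mu^k+e^{2,k}.
\]
Computing this vector takes at most one additional resolvent evaluation, and $\|e^k\|\le\rho\|e^{1,k}\|+\|e^{2,k}\|$. So Theorem \ref{thm-ppa}(i) applies with $m+1$ in place of $m$.

(ii) The operator $T=J_{\rho A}(I-\rho B)$ is nonexpansive and $\Fix(T)=\zer(A+B)$ \cite{BC}. Apply Theorems \ref{upper} and \ref{budget} to it, with $e^{2,k}=e^k$.
\end{proof}

\begin{remark}
Theorem \ref{lower}(i) and (ii) apply to any deterministic scheme that adds summable perturbations to \eqref{KM} and makes a bounded number of evaluations per iteration, whether the perturbations are learned or accepted by a safeguard. They concern guarantees over all nonexpansive operators. They do not conflict with the local linear rates that \cite{MB} obtains in finite dimension under additional regularity.
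\end{remark}

\section{Conclusions}

For deterministic rules with inertia bounded away from one in modulus and a bounded number of evaluations per iteration, the exponent $1/2$ of \cite{CYTZ} cannot be raised by any choice of summable errors in infinite dimension. The hypothesis of summability is nevertheless close to the point where acceleration becomes possible. A cumulative error of order $\sqrt{\log\log N}$ is necessary and sufficient for each exponent in $(1/2,1)$, and one of order $\sqrt{\log N/\log\log N}$ for the optimal exponent $1$. The same holds for the proximal point and forward-backward algorithms for monotone inclusions.

Two questions remain open. Our hard operators do not come from convex functions, so the corresponding thresholds for convex minimization are not determined here. We also do not know the sharp dependence of the cost on $\alpha$ as $\alpha$ tends to one.

\end{document}
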